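# Counting the Local Minimizers of ℓ₁ Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many local minimizers the $\ell_1$ objective for orthogonal dictionary learning has on the sphere, under the Bernoulli–Gaussian model. At the polynomial sample sizes where subgradient descent is known to succeed, this number obeys a law of large numbers. In dimension $n$ it is asymptotic to an explicit constant times $(2.642\ldots)^n(\theta n/(1-\theta))^{n-1}$, where $\theta$ is the sparsity rate. Further samples leave this formula unchanged up to a sharp exponential threshold. The count then falls at an explicit rate, and beyond a second threshold it obeys another law of large numbers, with $2$ in place of $2.642\ldots$.

## 1 Introduction

In orthogonal dictionary learning one observes $y_i=Ax_i$ for $i\le m$, where $A\in\mathbb R^{n\times n}$ is orthogonal and the $x_i$ are Bernoulli–Gaussian with rate $\theta$. Bai, Jiang and Sun (2018) recover the columns of $A$ by minimizing
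$$f(q)=\frac1m\sum_{i=1}^m|q\cdot y_i|\qquad\text{over } q\in\mathbb S^{n-1}.$$
They show that the only local minimizers of $\mathbb Ef$ are the $2n$ signed columns. They also show that randomly initialized subgradient descent finds these when $m\ge C\theta^{-2}n^4\log^3n$.

Their landscape analysis omits neighborhoods of the population saddles, where their experiments suggested further local minimizers. We ask how many local minimizers $f$ has, and what more data does to this number.

### 1.1 Our contribution

Let $N$ be the number of local minimizers and put $\lambda=\theta/(1-\theta)$.

**Theorem 1.1** (Informal version of Theorem 3.1 and Proposition 3.4). *Fix $\theta$ and write $m=(1-\theta)^{-2\beta n}$. As $n\to\infty$, the ratio $N^{1/n}/(\lambda n)$ has the following limits in probability.*

| Sample size | Limit |
|---|---|
| $n^2\ll m\ll n^3$ | $0$ |
| $m\gg n^4\log n$ and $\beta<0.782\ldots$ | $2.642\ldots$ |
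| $0.782\ldots\le\beta\le1$ | $2(\beta/(1-\beta))^{1-\beta}$ |
| $\beta>1$ | $2$ |

*In the second and fourth regimes, $N$ itself is determined up to a factor $1+o(1)$.*

Thus the count is not monotone in the sample size. At the sample size of the recovery guarantee it has already reached its largest growth rate.

### 1.2 Related work

**Dictionary learning.** For a smoothed version of $f$, Sun, Qu and Wright (2015) prove that polynomially many samples leave exactly $2n$ local minimizers. Mei, Bai and Montanari (2018) give general conditions under which a smooth empirical risk inherits the critical points of its population risk. For $f$ itself we know of no earlier count.

**Nonsmooth landscapes.** The closest work is that of Wang, Díaz and Jiang (2026) on robust phase retrieval in a fixed dimension $p\ge4$. They show that the expected number of spurious minimizers is at least of order $m^{p/2-1}$, and that one exists with limiting probability at least $0.136$. We share their outline: a Kac–Rice formula over active samples, a local limit theorem, and two moments. Their analysis does not cover growing dimension. Here the dimension grows, $m$ may be polynomial in it, and the count concentrates.

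**Equilibria of polyhedra.** Local minimizers of $f$ are stable resting positions of the zonotope $\sum_i[-y_i,y_i]$. Domokos, Lángi and Szabó (2012) found that discretizing a convex surface in $\mathbb R^3$ splits each equilibrium into a cluster. Their average number of stable equilibria per cluster is the three-dimensional form of our determinant ratio (2).

**Random landscapes.** Subag (2017) proved concentration of critical point counts for spherical spin glasses by a second moment argument. For smooth empirical risks with Gaussian data, Kac–Rice methods give exponential growth rates or bounds on them (Maillard, Ben Arous and Biroli, 2019; Asgari, Montanari and Saeed, 2025).

## 2 Preliminaries

**Problem setup.** Fix $\theta\in(0,1)$. After rotating and rescaling, $A=I$ and the samples are independent copies of a vector $x$. Its support $\Omega$ contains each index independently with probability $\theta$, and its nonzero entries are independent $\mathcal N(0,\pi/2)$. Then $\operatorname{Cov}x=\sigma^2I$ with $\sigma^2=\pi\theta/2$, and
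$$F(q):=\mathbb Ef(q)=\mathbb E|q_\Omega|,\qquad \theta|q|\le F(q)\le\sqrt\theta|q|.$$
Let $\mathcal U_k$ be the set of $\binom nk2^k$ vectors with $k$ nonzero entries, each $\pm k^{-1/2}$. These are the stationary points of $F$ found by Bai, Jiang and Sun.

**Vertices.** A sample is *active* at $q$ if $x_i\cdot q=0$. A unit vector $q$ is a *vertex* if its active samples span $q^\perp$. Otherwise $f$ has the form $(f(q)+at)/\sqrt{1+t^2}$ along some great circle, so $q$ is not a local minimizer unless $f(q)=0$. The samples span $\mathbb R^n$ with probability tending to one. We therefore use *minimizer* to mean a vertex that is a local minimizer, and let $N$ count these.

Call $q$ *dense* if it has no zero entry. Almost surely every dense vertex has exactly $d:=n-1$ nonzero active samples, since $d$ samples determine it and the others are independent of them.

**First-order geometry.** Around a unit vector $u$ we use the chart $q=u+h$, $h\in u^\perp$, identifying $q$ with $q/|q|$. Let $P_q$ be the projection onto $q^\perp$, and for dense $q$ put
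$$\xi_h(x)=\operatorname{sign}(x\cdot q)P_uP_qx,\qquad \mu(h)=\mathbb E\xi_h(x)=|q|\,\nabla_h\frac{F(q)}{|q|}.$$
A dense vertex whose nonzero active samples are indexed by $I$ is stationary exactly when
$$\sum_{i\notin I}\xi_h(x_i)\in\Pi_I:=\sum_{i\in I}[-1,1]\,P_ux_i.\tag{1}$$
If the sum is in the interior of $\Pi_I$, the vertex is a *sharp* minimizer, meaning that $f$ grows linearly around it.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $g(q)=|P_q\nabla F(q)|$. Positive constants $c,C$ may depend on $\theta$ and on constants already fixed.

## 3 Main Result

Let $\omega=0.2784\ldots$ solve $\omega e^\omega=1/e$, and put $\beta_*=1/(1+\omega)$. Define $\Phi(t)=(1-t)\log\frac t{1-t}$, with $\Phi(1)=0$.

**Theorem 3.1** (Number of local minimizers). *Let $n\to\infty$ with*
$$\frac m{n^4\log n}\to\infty,\qquad \frac{\log m}{2n\log(1/(1-\theta))}\to\beta\in[0,\infty].$$

*(a) If $\beta<\beta_*$, in particular if $m$ is polynomial in $n$, then*
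$$N=(1+o_{\mathbb P}(1))\,\sqrt{1+\omega}\;e^{-3(2+\omega)/(4\theta)}\,(2e^\omega)^n(\lambda n)^{n-1}.$$

*(b) If $\beta_*\le\beta\le1$, then $N=e^{o_{\mathbb P}(n)}\,(2e^{\Phi(\beta)}\lambda n)^n$.*

*(c) If $\beta>1$, then*
$$N=(1+o_{\mathbb P}(1))\,\exp\Big(\frac1{2e\lambda}-\frac3{2\theta}\Big)\,2^n(\lambda n)^{n-1}.$$

*The same formulas hold for the number of sharp minimizers.*

The proof has four steps.

1. Compute the curvature of $F$ at its saddles (Section 3.1).
2. Show that almost all minimizers lie near saddles with large support (Section 3.2).
3. Find the mean number near one saddle (Section 3.3).
4. Show that the sum over saddles concentrates (Section 3.4).

### 3.1 Properties of the population objective

Fix $u\in\mathcal U_k$ with support $S$. Split $F=F_0+F_1$, where
$$F_0(q)=\mathbb E\big[|q_\Omega|;\ \Omega\cap S\ne\emptyset\big],\qquad F_1(q)=(1-\theta)^kF(q_{S^c}).$$
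Thus $F_0$ is smooth near $u$, and $F_1$ is a cone of small slope. Let $H(h)$ and $H_0(h)$ be the Hessians of $F(u+h)$ and $F_0(u+h)$ on $u^\perp$. Put
$$J=H_0(0)-F(u)I,\qquad \Lambda=\Lambda_{n,k}=\frac{\det H_0(0)}{|\det J|}.\tag{2}$$

**Proposition 3.2** (Curvature). *Fix $c_0>0$. Uniformly for $c_0n\le k\le n$, we have $H_0(0)=\sqrt\theta I+o(1)$. The map $J$ multiplies the coordinates in $S$ by a negative number and the others by a positive number, both of order $1/n$. Moreover,*
$$\Lambda_{n,k}=(1+o(1))\,2^{n-k}(\lambda k)^{n-1}\exp\Big(-\frac{3(n+k)}{4\theta k}\Big).$$

**Lemma 3.3** (Error bound). *To each dense unit vector $q$ one can assign $k(q)$ and $u(q)\in\mathcal U_{k(q)}$ with $|q-u(q)|\le Ck(q)g(q)$.*

### 3.2 Localizing the minimizers

**Proposition 3.4** (Global bound). *For $n\ge2$ and $m\ge Cn^2$, the expected number of dense minimizers is at most $(C\min\{\sqrt{m/n},\,n\})^n$. There are $c_0,C_1>0$ such that, for large $n$, the expected number with $k(q)<c_0n$ or $g(q)>C_1\sqrt{n/m}$ is at most $(\lambda n)^n$.*

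A minimizer with support $T$ is a dense minimizer of the problem restricted to $\mathbb R^T$. Summing over $T$ shows that the first bound also holds for $\mathbb EN$. This gives the first row of Theorem 1.1.

### 3.3 The cluster around one saddle

From now on $m/(n^4\log n)\to\infty$ and $k\ge c_0n$, and estimates are uniform in $k$. Put
$$\kappa=\sqrt{n^3/m},\qquad y=\sqrt m\,Jh,\qquad b=\sqrt m\,(1-\theta)^k\,\mathbf 1_{k<n}.$$
Then $n\kappa^2\log n\to0$. The number $b$ compares the slope of $F_1$ with the sampling noise. For a large constant $K$, define
$$B_u=\{|y|\le K\sqrt n\},\qquad W_u^\circ=B_u\cap\{\|y\|_\infty\le K\sqrt{\log n}\},$$
$$W_u=W_u^\circ\cap\{|y_j|\ge n^{-2}\text{ for all }j\notin S\}.$$
On $B_u$ we have $|h|\le C\kappa=o(n^{-1/2})$, so these neighborhoods are disjoint. By Lemma 3.3, for large $K$ they contain every dense minimizer not covered by the second bound of Proposition 3.4.

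Call a sample *tame* if its support meets $S$ and its norm is at most $K\sqrt n$. Let $N_u$ count the sharp minimizers in $W_u$ whose nonzero active samples are tame.

**Proposition 3.5** (First moment).

*(a) If $b\le n^{-3}$, then $\mathbb EN_u$ and the expected number of all dense minimizers in $B_u$ are both $(1+o(1))\Lambda$.*

*(b) For any $b$, the expected number of dense minimizers in $B_u$ with $g(q)\le C_1\sqrt{n/m}$ is at most $e^{o(n)}\Lambda$. It is zero if $b>C\sqrt n$.*

### 3.4 Summing over saddles

**Proposition 3.6** (Second moment). *Suppose $b\le n^{-3}$.*

*(a) If $u,u'$ have the same support and differ in between $0.01k$ and $0.99k$ signs, then $\mathbb EN_uN_{u'}\le(1+o(1))\Lambda^2$.*

*(b) $\mathbb EN_u^2\le2^{n/2+o(n)}\Lambda^2$.*

**Corollary 3.7.** *If $k\ge2n/3$ and $b\le n^{-3}$, then the average of $N_u/\Lambda$ over $u\in\mathcal U_k$ tends to $1$ in $L^2$.*

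*Proof.* Greedy selection gives at least $2^{0.91k}\ge2^{0.6n}$ points with a common support, any two of which satisfy (a). By Propositions 3.5 and 3.6, the average over these points has mean $1+o(1)$ and second moment at most $1+o(1)$. Signed permutations preserve the law of the data and act transitively on $\mathcal U_k$. Average over them and apply Jensen's inequality. ∎

## 4 Proof Highlights

**Where the three regimes come from.** The convex function $F_0$ has curvature of order one, and the sphere cancels it up to order $1/n$. Each dimension therefore contributes a factor of order $n$ to (2). The saddles in $\mathcal U_k$ together carry about $(2e^{\Phi(k/n)}\lambda n)^n$ minimizers, which is largest at $k=\beta_*n$. A saddle loses its dense cluster once the data can detect the cone $F_1$, that is, when $k<\beta n$.

**Why the count concentrates.** We do not show that any single cluster concentrates. Its second moment exceeds its squared mean by at most $2^{n/2+o(n)}$, and there are many more nearly uncorrelated clusters than that. The constant $2$ arises because an increment of the subgradient has about twice as much variance along the displacement as across it.

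**Reaching $n^4\log n$ samples.** A direct Taylor bound on the two-point density is too weak at this sample size. However, its leading error term is odd and has Lipschitz constant $o(1)$, so Gaussian concentration removes it after integration.

## 5 Discussion

**Smaller samples.** For $m=O(n^4\log n)$ we prove only upper bounds. We expect the growth rate in Theorem 3.1(a) to hold as soon as $m\gg n^3$.

**Algorithms.** Our count is consistent with the recovery guarantee, since it concerns small neighborhoods of the saddles. It does show that no sample size extends that guarantee to arbitrary local descent methods with arbitrary initialization.

## A Technical tools

### A.1 Counting vertices

For dense $q$, define a measure $\nu_q$ as follows. Choose $\Omega\neq\emptyset$ with weight $\mathbb P(\Omega)/(\pi|q_\Omega|)$, and then draw $x$ from the isotropic Gaussian of variance $\pi/2$ on $\mathbb R^\Omega\cap q^\perp$.

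Let $L\subset u^\perp$ be an affine subspace of dimension $\ell$. Write $\det_L$ for the determinant of $x_1,\dots,x_\ell$ projected onto its direction space. Let $h_*\in L$ be the point where these samples are all active, when that point is unique and dense. The coarea formula, applied for each choice of supports, gives for $G\ge0$
$$\mathbb E[G(h_*,x_1,\dots,x_\ell);\ h_*\text{ exists}]=\int_L\int G\,|{\det}_L|\prod_i\nu_q(dx_i)\,dh.\tag{3}$$
The same formula holds on the sphere, with tangent projections and surface measure.

Direct differentiation gives $2\int xx^\top d\nu_q=\nabla^2F(q)$. Expanding the squared determinant then gives
$$\frac{2^\ell}{\ell!}\int{\det}_L^2\prod_i\nu_q(dx_i)=\det(H(h)|_L).\tag{4}$$
If $\nu_q$ is restricted or reweighted, (4) holds with the corresponding second moment matrix.

### A.2 A local limit theorem

**Lemma A.1.** *Let $\zeta=\Theta x\in\mathbb R^D$ with $D\le2n$, where $\|\Theta\|\le C$ and $\Theta$ depends only on the signs of $x\cdot q$ and $x\cdot q'$. Suppose that $\Sigma=\operatorname{Cov}\zeta\succeq c\delta I$ for some $\delta\in(0,1]$, and that*
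$$\mathbb E|t\cdot\zeta|^3e^{|t\cdot\zeta|}\le C|t|\,t^\top\Sigma t\qquad(|t|\le1).\tag{5}$$
*Let $Z$ be a sum of $M$ independent copies, with $R=M\delta\ge C_0n$ for a large constant $C_0$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-cR}$ such that $\mathbb P(Z\in\cdot\,,\mathcal E)$ has density*
$$s\mapsto\det(2\pi M\Sigma)^{-1/2}p(Y),\qquad Y=(M\Sigma)^{-1/2}(s-\mathbb EZ),$$
*and the following hold.*

*(i) $p(Y)\le C^ne^{-c\min(|Y|^2,R)}$.*

*(ii) If $|Y|^2=O(n)$ and $n^3=O(R)$, then $p(Y)=e^{-|Y|^2/2}\big(1+O(\sqrt{n^3/R}+e^{-n})\big)$ for large $n$.*

*(iii) $\mathcal E$ belongs to a $\sigma$-field $\mathcal G$ depending only on $q,q'$. On $\mathcal E$, the density of $Z$ given $\mathcal G$ is at most $C^n\det(M\Sigma)^{-1/2}$.*

For $\delta=1$, condition (5) follows from subgaussianity.

*Proof.* We use Cramér's tilting with Fourier inversion. For each sample, let $\mathcal G$ record $\Omega$ and the direction of the projection of $x$ onto $\operatorname{span}(q_\Omega,q'_\Omega)$. This determines $\Theta$. Given $\mathcal G$, the sample is a scaled $\chi_1$ or $\chi_2$ variable along that direction, plus an independent Gaussian orthogonal to the span.

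Bounded exponential tilts of these two laws have densities of uniformly bounded variation and variances bounded below. Their characteristic functions are therefore at most $(1+t^2)^{-c}$ in modulus. With $Q=\mathbb E[\zeta\zeta^\top\mid\mathcal G]$, it follows for bounded real $a$ that
$$\big|\mathbb E[e^{(a+it)\cdot\zeta}\mid\mathcal G]\big|\le\mathbb E[e^{a\cdot\zeta}\mid\mathcal G]\,(1+t^\top Qt)^{-c}.$$

Here $\|Q\|\le C$ and $\mathbb EQ\succeq\Sigma$. Set $\mathcal E=\{\sum_iQ_i\succeq M\Sigma/2\}$. We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $D\times D$ matrices of norm at most $B$ have mean sum $\succeq MI$, their sum is $\succeq MI/2$ except with probability $De^{-M/(8B)}$. Applied to $\Sigma^{-1/2}Q_i\Sigma^{-1/2}$, it gives $\mathbb P(\mathcal E^c)\le e^{-cR}$.

Let $\hat Z=(M\Sigma)^{-1/2}(Z-\mathbb EZ)$ and $\psi(z)=\mathbb E[e^{z\cdot\hat Z};\mathcal E]$. For $t=(M\Sigma)^{-1/2}\tau$, each $t^\top Q_it$ is at most $C|\tau|^2/R$, and on $\mathcal E$ their sum is at least $|\tau|^2/2$. Concavity of the logarithm gives
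$$|\psi(a+i\tau)|\le\mathbb Ee^{a\cdot\hat Z}\,(1+|\tau|^2/R)^{-cR}\qquad(|a|\le\sqrt R).\tag{6}$$
The last factor has integral at most $C^n$, even after halving $c$. The conditional version of (6) at $a=0$ proves (iii).

By (5) and Taylor's theorem, $\mathbb Ee^{z\cdot\hat Z}=\exp(z\cdot z/2+O(|z|^3/\sqrt R))$ for complex $|z|\le c\sqrt R$. Fourier inversion gives
$$p(Y)=(2\pi)^{-D/2}\int e^{-(a+i\tau)\cdot Y}\psi(a+i\tau)\,d\tau.$$
Taking $a$ along $Y$, of length $\min(|Y|,c\sqrt R)$, proves (i).

For (ii), take $a=Y$. By (6), the region $|\tau|\ge C'\sqrt n$ contributes at most $e^{-n-|Y|^2/2}$ when $C'$ is large. Elsewhere, dropping $\mathcal E$ costs $e^{-cR+O(n)}$ by Cauchy–Schwarz. The integrand then equals $\exp(-|Y|^2/2-|\tau|^2/2+O(\sqrt{n^3/R}))$. ∎

### A.3 Gaussian slices

**Lemma A.2.** *Let $\phi$ be a Gaussian density with covariance between $cI$ and $CI$, and let $\Psi$ be $1$-Lipschitz. If $L$ is affine of codimension $j$, then $\int_Le^\Psi\phi\le C^j\int e^\Psi\phi$.*

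*Proof.* Assume $j\ge1$. At a cost of $C^j$ we may take $\phi$ standard and $\Psi$ $C$-Lipschitz. Write $L=a+L_0$ with $a\perp L_0$, and let $E$ be the Gaussian mean of $e^{\Psi(a+\cdot)}$ on $L_0$. The integral over $L$ is at most $e^{-|a|^2/2}E$. By Jensen's inequality on $L_0^\perp$, the full integral is at least $e^{-C|a|-C\sqrt j}E$. ∎

## B Proofs for Section 3.1

### B.1 Proof of Proposition 3.2

By symmetry, $H_0(0)$ is a scalar $r$ on $\mathbb R^S\cap u^\perp$ and a scalar $r'$ on $\mathbb R^{S^c}$. A diagonal entry and the trace over $S$ give
$$r'=\theta\,\mathbb E[|u_\Omega|^{-1};\ u_\Omega\ne0],\qquad (k-1)r=kF(u)-r'/\theta.$$
For $k=n$, the first formula defines $r'$.

Put $v=1/\lambda$ and $X=|\Omega\cap S|/(k\theta)-1$. Up to $O(k^{-3})$, the moments of $X$ of orders $2$ to $6$ are $v/k$, $v(v-1)/k^2$, $3v^2/k^2$, $0$ and $0$. The event $|X|>1/2$ is exponentially unlikely. Expanding $(1+X)^{\pm1/2}$ gives, with relative errors $O(k^{-2})$,
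$$F(u)\approx\sqrt\theta\Big(1-\frac v{8k}\Big),\quad r'\approx\sqrt\theta\Big(1+\frac{3v}{8k}\Big),\quad r'-F(u)\approx\frac{\sqrt\theta v}{2k}\Big(1+\frac{9v+6}{8k}\Big).$$
Also $F(u)-r=(vr'+r'-F(u))/(k-1)$. With the same relative errors,
$$\frac r{F(u)-r}\approx\lambda k\Big(1-\frac3{2\theta k}\Big),\qquad\frac{r'}{r'-F(u)}\approx2\lambda k\Big(1-\frac3{4\theta k}\Big).$$
Raise these to the powers $k-1$ and $n-k$. ∎

### B.2 Proof of Lemma 3.3

Put $a_j=\mathbb E[|q_\Omega|^{-1};j\in\Omega]$. Then $F=\sum_jq_j^2a_j$ and $g^2=\sum_jq_j^2(a_j-F)^2$. Pair the supports that differ by exchanging $j$ and $l$, as in the proof of Theorem 3.4(a) of Bai, Jiang and Sun. This gives $a_j-a_l\ge\frac12\theta(1-\theta)(q_l^2-q_j^2)$ whenever $q_l^2\ge q_j^2$.

The linear interpolant of the points $(q_j^2,a_j)$ takes the value $F$ at some $\tau>0$. Hence
$$g^2\ge c\sum_jq_j^2(q_j^2-\tau)^2.$$
Let $c_1$ be small. If $g\ge c_1/n$, any $u\in\mathcal U_n$ will do. Otherwise $\tau\ge1/(2n)$, because the coordinates with $q_j^2\ge3/(4n)$ have squared mass at least $1/4$.

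Round each $q_j$ to the nearest of $0,\pm\sqrt\tau$. The total error is at most $Cg/\tau\le1/2$. If $k$ entries remain nonzero, then $k\tau\ge1/4$. Normalizing gives $u\in\mathcal U_k$ with $|q-u|\le2Cg/\tau\le8Ckg$. ∎

### B.3 Expansion near a saddle

Define $V(y)=\sqrt m\,\nabla_h(F_0(q)/|q|)$.

**Lemma B.1.** *On $2B_u$ we have $V(y)=y+V_2(y)+V_3(y)$, where $V_2$ is homogeneous quadratic, $V_3(0)=0$, and*
$$\|DV_2\|\le C\kappa\|y\|_\infty,\qquad\|DV_3\|\le C\kappa^2\|y\|_\infty^2$$
*in both the $\ell_2$ and $\ell_\infty$ operator norms. Also $\log\det DV=O(n\kappa^2\|y\|_\infty^2)$, $H_0(h)=\sqrt\theta I+o(1)$, and $\det H_0(h)=(1+o(1))\det H_0(0)$.*

*Proof.* The signed permutations fixing $u$ fix no nonzero vector of $u^\perp$. Hence $V(0)=0$, and every invariant linear function on $u^\perp$ vanishes.

Call $\Omega$ *typical* if $|\Omega\cap S|\ge\theta k/2$. The other supports meeting $S$ have total probability at most $e^{-cn}$, and on them $|q_\Omega|\ge1/(2\sqrt n)$. Their contribution to the first four derivatives of $F_0$ is exponentially small, which is enough for the stated bounds.

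Let $\tilde F$ be the contribution of typical supports. On the complex polydisc $\|h\|_\infty\le c/\sqrt n$, these satisfy $\operatorname{Re}\sum_{j\in\Omega}q_j^2\ge\theta/4$. So $\tilde F$ is holomorphic there. Write $\partial_j\tilde F=q_j\tilde a_j$. The pairing in B.2 gives $|\tilde a_j-\tilde a_l|\le C/n$, since the unpaired supports have probability at most $e^{-cn}$. Therefore
$$\partial_j\frac{\tilde F(q)}{\sqrt{q\cdot q}}=\frac{q_j\sum_lq_l^2(\tilde a_j-\tilde a_l)}{(q\cdot q)^{3/2}}=O(n^{-3/2}).$$
As $P_u$ has $\ell_\infty$ norm at most $2$, this part of $V$ is bounded by $C/\kappa$ in $\ell_\infty$ on the complex ball $\|y\|_\infty\le c/\kappa$. Cauchy's estimates give the $\ell_\infty$ bounds.

Since $V$ is a gradient in $h$, the maps $(DV_2)J$ and $(DV_3)J$ are symmetric. Their $\ell_2$ norms are thus at most their $\ell_\infty$ norms. The map $J$ has bounded condition number in both norms, so the $\ell_2$ bounds follow. The bound on $\log\det DV$ follows because $\operatorname{tr}DV_2$ is linear and invariant, hence zero.

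Finally, the first two derivatives of $H_0$ are bounded, and the linear term of $\log\det H_0$ vanishes. The remainder is $O(n|h|^2)=o(1)$. ∎

## C Proof for Section 3.2

Apply (3) on the sphere. For $t\perp q$, the variable $\operatorname{sign}(x\cdot q)\,x\cdot t$ has variance at least $(\sigma^2-\theta)|t|^2$. So Lemma A.1 applies with $\delta=1$.

Every $s\in\Pi_I$ satisfies $|s|^2\le n\sum_I|x_i|^2$. By Lemma A.1(i) and $m\ge Cn^2$, the probability of (1) is at most
$$C^nm^{-d/2}e^{-cmg(q)^2}\operatorname{vol}(\Pi_I)\prod_{i\in I}e^{|x_i|^2/(10n)}+e^{-cm}.$$
The weight $e^{|x|^2/(10n)}$ multiplies the second moment matrix of $\nu_q$ by at most $C$. By (4), the expected number of dense minimizers in a set $E$ is at most
$$C^nm^{d/2}\int_Ee^{-cmg(q)^2}\det(\nabla^2F(q)|_{q^\perp})\,dq+e^{-c'm}.\tag{7}$$

The determinant is the Jacobian of $\nabla F$, which maps dense unit vectors into the boundary of the convex body $\partial F(0)$. This map is injective because $F-\theta^n|\cdot|$ is convex. The part of a convex surface inside a ball of radius $\rho$ has area at most that of the bounding sphere, hence at most $(C\rho/\sqrt n)^d$. Taking $\rho=1$ bounds (7) by $(Cm/n)^{d/2}$.

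Next fix $u\in\mathcal U_k$ and an integer $s\ge0$. Consider the points with $u(q)=u$ and $s\le g(q)\sqrt{m/n}<s+1$. By Lemma 3.3,
$$|\nabla F(q)-F(u)u|\le g(q)+2|q-u|\le Ck(s+1)\sqrt{n/m}.$$
These points contribute at most $(Ck(s+1))^de^{-cs^2n}$ to (7). Summing over $s$ and the fewer than $3^n$ choices of $u$ gives $(Cn)^d$. For small $c_0$ and large $C_1$, the terms with $k<c_0n$ or $s\ge C_1-1$ sum to at most $(\lambda n/2)^d$. ∎

## D Proof for Section 3.3

For dense points of $B_u$,
$$\sqrt m\,\mu(h)=|q|V(y)+\sqrt m\,\nabla F_1+O(b\kappa^2),\qquad\theta b\le\sqrt m\,|\nabla F_1|\le b.\tag{8}$$
Since $|V|\le2K\sqrt n$ and $g\ge|\mu|$, the last claim in (b) follows. Assume from now on that $b\le C\sqrt n$.

**A Gaussian integral.** Let $\varphi$ be the $\mathcal N(0,\sigma^2I)$ density on $u^\perp$. We claim that
$$\int_{W_u}\varphi(V(y))\,dy=1+o(1),\qquad\int_{2B_u}\varphi(V(y))\,dy=1+o(1).\tag{9}$$
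By Lemma B.1, $V-\mathrm{id}$ is $o(1)$-Lipschitz in both norms. So $V$ is injective, and the contraction principle gives $V(W_u^\circ)\supset\frac12W_u^\circ$, a set of $\varphi$-measure $1-o(1)$. For $j\notin S$, the coordinate $V_j$ is odd in $y_j$, so $|V_j|\le2|y_j|$. Hence $V(W_u^\circ\setminus W_u)$ has measure $O(1/n)$.

Substituting $Y=V(y)$ introduces the factor $\exp(O(n\kappa^2\|Y\|_\infty^2))$. It tends to $1$ in $L^1(\varphi)$ by Jensen's inequality, since $n\kappa^2\log n\to0$ and $\int e^{c\|Y\|_\infty^2}\varphi\le Cn$. This proves (9).

**Replacing $H$ by $H_0$.** For dense $h\in B_u$, define $\tilde h$ by $\nabla F_0(u+\tilde h)=\nabla F(u+h)$, with gradients taken in the chart. Since $H_0\succeq cI$, this point exists in $2B_u$, and $|\tilde y-y|\le Cb/n$. The map $h\mapsto\tilde h$ is injective by strict convexity, and
$$\det H(h)\,dh=\det H_0(\tilde h)\,d\tilde h=(1+o(1))\,m^{-d/2}\Lambda\,d\tilde y.\tag{10}$$

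**Large active samples.** Restricting $\nu_q$ to $|x|\le K\sqrt n$ retains at least a fraction $1-e^{-cK^2n}$ of its second moment matrix, for each $\Omega$. By Lemma A.1(i), (4) and (10), minimizers with a larger active sample have expected number at most $ne^{-cK^2n}(CK)^n\Lambda+o(1)$. Here $c,C$ do not depend on $K$, so this is $o(\Lambda)$ for large $K$.

**The remaining vertices.** Now $\Pi_I$ lies within distance $Kn^{3/2}$ of the origin, and $n^{3/2}/\sqrt m=o(n^{-1/2})$. Also $\operatorname{Cov}\xi_h=\sigma^2I+O(\kappa^2)$. By Lemma A.1(ii), the probability of (1), with or without the boundary of $\Pi_I$, is
$$(1+o(1))\,m^{-d/2}\varphi(\sqrt m\,\mu(h))\operatorname{vol}(\Pi_I)+O(e^{-cm}).$$
There are $(1+o(1))m^d/d!$ choices of $I$, so the last term is negligible.

If $b\le n^{-3}$, then (8) shows that $\varphi(\sqrt m\mu)$, $\varphi(V(y))$ and $\varphi(V(\tilde y))$ agree up to factors $1+o(1)$. For tame samples the determinant in (4) is $(1+o(1))\det H_0(0)$, so (3) and (9) give $\mathbb EN_u=(1+o(1))\Lambda$. Equations (9) and (10) give the same upper bound for all dense minimizers in $B_u$. This proves (a).

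For (b), the map $J$ is a positive scalar on $\mathbb R^{S^c}$, so $y\cdot\nabla F_1\ge0$. By (8), $m|\mu|^2\ge|y|^2-o(n)$. Thus $\varphi(\sqrt m\mu)\le e^{o(n)}\varphi(\tilde y)$, and (10) finishes the proof. ∎

## E Proofs for Section 3.4

### E.1 Pairs of vertices

Consider distinct counted vertices $q=u+h$ and $q'=u'+h'$, with active sets $I,I'$. Put $j=|I\cap I'|<d$ and $\ell=d-j$. There are at most $\binom dj\frac{m^d}{d!}\frac{m^\ell}{\ell!}$ such pairs of sets. The shared samples confine $h'$ to an affine subspace $L$ of codimension $j$, and
$$\operatorname{vol}(\Pi_{I'})\le(2K\sqrt n)^j\,2^\ell\,|{\det}_L(x_i:i\in I'\setminus I)|.$$

Sum $(\xi_h,\xi_{h'})$ over the samples outside $I\cup I'$. Stationarity puts this sum in a translate of $\Pi_I\times\Pi_{I'}$ lying within $O(n^{3/2})$ of the origin. Let $P(h,h')$ bound its density there, on the event $\mathcal E$ of Lemma A.1.

Apply (3) and (4) first to $I'\setminus I$ and then to $I$. Since $H_0\succeq cI$, we have $\det(H_0|_L)\le C^j\det H_0$. The expected number of pairs for which $\mathcal E$ holds is therefore at most
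$$(1+o(1))\,m^{2d}(\det H_0(0))^2\sum_{j<d}\binom dj\Big(\frac{C\sqrt n}m\Big)^j\int_{W_u}\sup_L\int_{L\cap W_{u'}}P\,dh'\,dh.\tag{11}$$
When $u=u'$, the subspace $L$ passes through $h$.

We need one covariance identity. Let $s,s'$ be the signs of $x\cdot q,x\cdot q'$, and let $\alpha$ be the angle between $q_\Omega$ and $q'_\Omega$. Let $p_\pm$ be unit vectors along $q_\Omega/|q_\Omega|\pm q'_\Omega/|q'_\Omega|$, and let $I_\Omega$ be the coordinate projection. Polar integration gives $\mathbb P(s\ne s'\mid\Omega)=\alpha/\pi$ and
$$\mathbb E[ss'xx^\top\mid\Omega]=(\pi/2-\alpha)I_\Omega+\sin\alpha\,(p_+p_+^\top-p_-p_-^\top).\tag{12}$$

### E.2 Proof of Proposition 3.6(a)

Outside a set of supports of probability $e^{-cn}$, determined by $u$ and $u'$, the quantities $|q_\Omega|$, $|q'_\Omega|$ and $\sin\alpha$ are bounded below. Given such a support, both values of $ss'$ have probability at least $c$. Hence
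$$\mathbb E(s\,a\cdot x+s'a'\cdot x)^2\ge c(|a+a'|^2+|a-a'|^2).$$
So the covariance $\Sigma_0$ of $(\xi_h,\xi_{h'})$ at $h=h'=0$ lies between $cI$ and $CI$.

On the same supports, (12) has bounded first and second derivatives. Writing $\bar y=(y,y')$, the covariance at $(h,h')$ is therefore
$$\Sigma=\Sigma_0+\Sigma_1(\bar y)+O(\kappa^2+e^{-cn}),\qquad\|\Sigma_1(\bar y)\|\le C\kappa|\bar y|/\sqrt n,$$
with $\Sigma_1$ linear.

Lemma A.1 applies with $\delta=1$, and failure of $\mathcal E$ contributes at most $m^{2d}e^{-cm}=o(1)$ pairs. Let $\bar V$ and $\bar V_2$ stack the maps of Lemma B.1 for the two saddles, and let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. We may take $P=(1+o(1))m^{-d}\phi_\Sigma(\bar V)$.

On $W_u^\circ\times W_{u'}^\circ$, Lemma B.1 gives
$$\log\phi_\Sigma(\bar V)=\log\phi_{\Sigma_0}(\bar y)+\Psi(\bar y)+O(n\kappa^2\log n+ne^{-cn}),$$
where
$$\Psi=-\bar y^\top\Sigma_0^{-1}\bar V_2+\tfrac12\bar y^\top\Sigma_0^{-1}\Sigma_1\Sigma_0^{-1}\bar y-\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Sigma_1).$$
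The function $\Psi$ is odd, and $|\nabla\Psi|\le C\kappa\sqrt{n\log n}=o(1)$ on this symmetric convex set. Extend it to the whole space with the same Lipschitz constant and take the odd part. It then has mean zero, so Gaussian concentration gives $\int e^\Psi\phi_{\Sigma_0}\le1+o(1)$.

For fixed $y$, apply Lemma A.2 in $y'$. Passing from $h'$ to $y'$ on $L$ has Jacobian at most $(C\sqrt m/n)^jm^{-d/2}/|\det J|$. Thus (11) is at most
$$(1+o(1))\Lambda^2\sum_j\binom dj\Big(\frac C{\sqrt{nm}}\Big)^j=(1+o(1))\Lambda^2.\qquad∎$$

### E.3 Proof of Proposition 3.6(b)

Write $h-h'=\delta w$ with $|w|=1$. Put $R=m\delta$, $\rho=Rw$ and $\Delta=\xi_h-\xi_{h'}$. We apply Lemma A.1 to $(\xi_h,\Delta)$, a volume-preserving image of $(\xi_h,\xi_{h'})$.

**Mean and covariance.** We always have $\alpha\le\pi\delta/|q_\Omega|$. On $W_u$, a nonempty $\Omega\subset S^c$ has $|q_\Omega|\ge c/(n\sqrt m)$. These supports therefore contribute at most $Cbn\delta\le C\delta/n^2$ to $\mathbb E\alpha$ and to $|\mathbb E\Delta|$. With Lemma B.1 this gives
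$$\mathbb E\Delta=\delta\,(Jw+o(1/n)).$$

The other atypical supports contribute $o(\delta)$ to $\mathbb E\alpha$. For typical supports, $\alpha=O(\delta)$ and
$$\sin\alpha=\frac{\delta}{|q'_\Omega|}\Big(|w_\Omega|^2-\frac{(w\cdot q_\Omega)^2}{|q_\Omega|^2}\Big)^{1/2}.$$
Now $|q'_\Omega|^2\to\theta$ in probability, and $\mathbb E(t\cdot u_\Omega)^2\le|t|^2/k$ for $t\perp u$. Uniformly in $w$ and $t\perp u$, it follows that
$$\mathbb E\big|\alpha-\delta|w_\Omega|/\sqrt\theta\big|=o(\delta),\qquad\mathbb E[\alpha\,(t\cdot p_+)^2]=o(\delta)|t|^2.$$

We have $\Delta=(s-s')P_uP_qx+s'P_u(P_q-P_{q'})x$, and the last matrix has norm $O(\delta)$. By (12), $\Gamma=\operatorname{Cov}\Delta$ satisfies
$$t^\top\Gamma t=2\,\mathbb E\big[\alpha|t_\Omega|^2+\sin\alpha\,(t\cdot p_-)^2\big]+o(\delta)|t|^2.$$
Note that $(t\cdot p_-)^2\le|t_\Omega|^2$ and $F(w)\le\mathbb E[|w_\Omega|\mid i\in\Omega]\le F(w)+|w_i|$. With $\gamma=2\sqrt\theta F(w)\asymp1$, we obtain
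$$(1-o(1))\gamma\delta|t|^2\le t^\top\Gamma t\le(2+o(1))\gamma\delta\sum_i(1+C|w_i|)t_i^2.\tag{13}$$

Given $\mathcal G$, the vector $x$ is uniformly subgaussian, and $\mathbb P(s\neq s')=O(\delta)$. So the cross-covariance of $\xi_h$ and $\Delta$ is $O(\delta)$. Their joint covariance thus lies between $(1\pm o(1))\operatorname{diag}(\sigma^2I,\Gamma)$. For the same reason, the left side of (5) at $t=(a,a')$ is at most $C(|a|^3+\delta|a'|^3)$. Hence Lemma A.1 applies when $R\ge2C_0n$.

**Pairs with $R<2C_0n$, or for which $\mathcal E$ fails.** Keep only the stationarity condition at $h$. Apply Lemma A.1(iii) to $\xi_h$ with the same $\mathcal G$. The relevant probability is at most $C^nm^{-d/2}\operatorname{vol}(\Pi_I)e^{-cR}+e^{-cm}$, and the last term is negligible as before.

The tame part of $\nu_{q'}$ has bounded mass. By (3), (4) and Cauchy–Schwarz, the second vertex has intensity at most $(Cm)^\ell/\sqrt{\ell!}$ on $L$. Its integral against $e^{-cR}$ is at most $C^\ell$. Integrating over the first vertex, these pairs contribute at most $C^n\Lambda=o(\Lambda^2)$. So do the pairs with $h=h'$.

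**Other pairs with $R\notin[n^3/K_1,K_1n^3]$.** Lemma A.1(i) gives $P\le C^n(mR)^{-d/2}e^{-cR/n^2}$. The unit sphere in dimension $\ell\le d$ has area at most $C^nn^{-\ell/2}$. In polar coordinates, the $j$th term of (11) is therefore at most
$$C^n\Lambda\int(R/n)^{d/2-j}e^{-cR/n^2}\,\frac{dR}R,$$
with the integral taken over this range. Here $R\ge n$ and $\Lambda\ge(cn)^d$. For a large constant $K_1$, the sum over $j$ is at most $\Lambda^2$.

**Pairs with $n^3/K_1\le R\le K_1n^3$.** Let $U=\{i:|w_i|>n^{-1/4}\}$, so that $|U|\le\sqrt n$. For a small constant $c_2$, define a norm on $u^\perp$ by
$$\|\rho\|_U=\max\{|(J\rho)_{U^c}|,\ c_2|J\rho|\}.$$
Put $z=J\rho$ and $t=P_uz_{U^c}/(2\gamma\delta)$. Since $z\perp u$, we have $P_uz_{U^c}=z_{U^c}+o(|z|)$. Combine (13) with the inequalities $z^\top\Gamma^{-1}z\ge2t\cdot z-t^\top\Gamma t$ and $\Gamma\preceq C\delta I$. This gives
$$z^\top\Gamma^{-1}z\ge(1-o(1))\frac{\|\rho\|_U^2}{2\gamma\delta}.$$
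By Lemma A.1(ii),
$$P\le e^{o(n)}m^{-d/2}\varphi(y)\,\frac{e^{-\|\rho\|_U^2/(4\gamma R)}}{(2\pi\gamma R)^{d/2}}\le e^{o(n)}m^{-d/2}\varphi(y)\Big(\frac d{\pi e}\Big)^{d/2}\|\rho\|_U^{-d},$$
where the last step maximizes over $\gamma R$. There are only $e^{o(n)}$ sets $U$, so we may treat each separately.

Let $\mathcal K$ be the unit ball of $\|\cdot\|_U$. The body $J\mathcal K$ lies in the product of the unit ball of $\{z\perp u:z_U=0\}$ and a ball of radius $1/c_2$ in at most $\sqrt n$ dimensions. Hence
$$\operatorname{vol}\mathcal K\le e^{o(n)}(2\pi e/d)^{d/2}/|\det J|.$$

Let $L_0$ be the direction space of $L$. The body $\mathcal K$ contains a ball of radius $cn$. By convexity it contains the sum of $(1-1/n)(\mathcal K\cap L_0)$ and a ball of radius $c$ in $L_0^\perp$. So $\operatorname{vol}_\ell(\mathcal K\cap L_0)\le e(C\sqrt n)^j\operatorname{vol}\mathcal K$.

In the present range $\|\rho\|_U\asymp n^2$. The integral of $\|\rho\|_U^{-d}$ over this part of $L_0$ is thus at most $Cn(Cn^{-3/2})^j\operatorname{vol}\mathcal K$. Since $dh'=m^{-\ell}d\rho$, the contribution to (11) is at most
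$$e^{o(n)}\,2^{d/2}\Lambda^2\sum_j\binom dj(C/n)^j=2^{n/2+o(n)}\Lambda^2.\qquad∎$$

## F Proof of Theorem 3.1

For $T\subset[n]$, let $N_T$ count the dense minimizers of the problem restricted to $\mathbb R^T$. Then $N\le\sum_TN_T$. By Proposition 3.4, the sets with $|T|\le(1-\varepsilon)n$ contribute at most $C^nn^{(1-\varepsilon)n}$ in mean, which is negligible for any fixed $\varepsilon>0$. For larger $T$, the minimizers covered by the second bound of that proposition are negligible too.

Proposition 3.2 and Stirling's formula give $|\mathcal U_k|\Lambda_{n,k}=e^{o(n)}(2e^{\Phi(k/n)}\lambda n)^n$. We have $\Phi''(t)=-1/(t^2(1-t))$, $\Phi'(\beta_*)=0$ and $\Phi(\beta_*)=\omega$. Laplace's method gives
$$\mathcal M_n:=\sum_{k\ge c_0n}|\mathcal U_k|\Lambda_{n,k}=(1+o(1))\sqrt{1+\omega}\;e^{-3(2+\omega)/(4\theta)}(2e^\omega)^n(\lambda n)^{n-1}.$$

**Part (a).** Choose $\beta'$ with $\max(\beta,2/3)<\beta'<\beta_*$. For $k\ge\beta'n$ we have $b\le e^{-cn}$, so Proposition 3.5(a) and Corollary 3.7 apply. Smaller $k$ contribute $o(\mathcal M_n)$ by Proposition 3.5(b). Hence $N_{[n]}/\mathcal M_n\to1$ in $L^1$, and the same holds for its sharp minimizers.

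It remains to discard proper supports $T$ with $|T|>(1-\varepsilon)n$. For small $\varepsilon$, the result just proved gives $\mathbb EN_T\le2\mathcal M_{|T|}$. So $\sum_T\mathbb EN_T=O(\mathcal M_n)$.

The number of samples vanishing on $T$ is binomial with mean at most $\sqrt m\,e^{-cn}$. With probability tending to one, it is at most $\sqrt m/n$ for all these $T$. Condition on the coordinates in $T$, assuming this bound for $T$. Fix a minimizer $q$ counted by $N_T$ and an index $l\notin T$. Stationarity in the full problem requires
$$\Big|\sum_{i\text{ inactive}}\operatorname{sign}(x_i\cdot q)\,x_{il}\Big|\le\sum_{i\text{ active}}|x_{il}|.$$
Given the supports, the sum on the left is Gaussian, and its variance is at least $cm$ except with probability $e^{-cm}$. The right side is independent of it and has mean $O(\sqrt m/n)$. So the inequality has probability $O(1/n)$, and proper supports contribute $o_{\mathbb P}(\mathcal M_n)$.

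**Part (b).** For the lower bound, apply Corollary 3.7 with $k=\min(n,\lceil(\beta+\varepsilon)n\rceil)$ and let $\varepsilon\to0$.

For the upper bound, apply Proposition 3.5(b) in dimension $t=|T|$. Only $k=t$ and $k\ge(\beta-o(1))n$ contribute. Since $\Phi$ decreases on $[\beta_*,1]$, we get $\mathbb EN_T\le e^{o(n)}(2e^{\Phi(\beta)}\lambda n)^t$. Sum over $T$ and use Markov's inequality.

**Part (c).** In dimension $t=|T|$, only $k=t$ now contributes, and there $b=0$. By Proposition 3.5 and Corollary 3.7, both $N_T$ and its number of sharp minimizers are $(1+o(1))2^t\Lambda_{t,t}$ in $L^1$. Dominated convergence gives
$$\sum_{j<\varepsilon n}\binom nj2^{n-j}\Lambda_{n-j,n-j}=(1+o(1))\,e^{-3/(2\theta)}2^n(\lambda n)^{n-1}\sum_{j\ge0}\frac{(2e\lambda)^{-j}}{j!}.$$
This is the claimed formula. It remains to show that sharp minimizers of the restricted problems stay sharp on the full sphere.

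With probability tending to one, the samples with support exactly $\{l\}$ satisfy $\sum_i|x_{il}|\ge cm(1-\theta)^n$ for every $l$, and all entries of the data are $O(\sqrt{\log m})$. Given the coordinates in $T$, the restricted problem has at most $2m^n$ vertices. A subgaussian union bound shows that, with probability tending to one,
$$\Big|\sum_{i\text{ inactive}}\operatorname{sign}(x_i\cdot q)\,x_{il}\Big|\le C\sqrt{mn\log m}$$
for all $T$, all those vertices $q$, and all $l\notin T$.

Fewer than $n$ active samples are nonzero on $T$. So adding $w\in\mathbb R^{T^c}$ to a tangent direction in $\mathbb R^T$ increases the directional derivative of $mf$ by at least
$$\|w\|_1\big(cm(1-\theta)^n-C\sqrt{mn\log m}\big).$$
Since $\beta>1$, the bracket is positive for large $n$. Sharpness is therefore preserved. ∎
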